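# Hybrid observers: how much overshoot can supervisory switching remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the overshoot of a fast Luenberger observer can be lowered by switching among $N$ constant gains, for Lur'e-type systems with a constant, observable linear part. Consider one output, $n$ states, decay rate $\lambda$ and dwell-time $\theta\ln\lambda/\lambda$, with $N$ and $\theta\ge0$ fixed. The least overshoot from the initial time has exact order $\lambda^\mu$ as $\lambda\to\infty$, where $\mu$ is the $n$th smallest of the numbers $k+j\theta$ with integers $k\ge0$, $0\le j<N$. Without dwell-time, $\mu=\lceil n/N\rceil-1$. The lower bound holds even for supervisors that know the whole estimation error. A timer attains it, up to a power of $\ln\lambda$ when $\theta=0$, whereas the threshold supervisors of Efimov, Panteley and Loría cannot go below the constant-gain exponent $n-1$. For $p$ independent outputs and any observability indices, exactly $\lceil n/p\rceil$ gains are needed to keep the overshoot bounded at all rates. With a short dwell-time, this many gains bring it arbitrarily close to one.

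## I. Introduction

An observer that converges quickly may first make a very large error. For a constant gain this trade-off is well understood. With one output and $n$ states, the best constant $M$ in an estimate $|\mathbf e(t)|\le Me^{-\lambda t}|\mathbf e(0)|$ grows like $\lambda^{n-1}$. Lower bounds of this kind go back to Izmailov [2], [3]; *cf.* also [4]. Further estimates are given in [5]–[7], and the optimal prefactor over all constant feedbacks is studied in [8].

It is natural to try several gains and let a supervisor choose among them. Efimov, Panteley and Loría [1] do so with dwell-time and hysteresis supervisors that compare the norm of the error with fixed thresholds. They give stability estimates, and they show by simulation that a three-gain observer for a pendulum combines speed with low peaks. They do not determine how large such an improvement can be.

Other remedies for peaking include time-varying gains [9], resets [10], and cascades with saturations [11], [12]. Gains have also been switched to reduce sensitivity to noise [13], and observers have been run in parallel to improve a quadratic cost [14]. These works provide designs, while the lower bounds above concern a single gain. To our knowledge, the best overshoot obtainable with a given number of gains and a given dwell-time has not been determined.

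We answer this question for the observer structure of [1], with a constant linear part and constant gains in each mode. Theorem 1 is a lower bound for every supervisor. Theorem 2 matches it with a timer, for all dwell-times and up to a power of $\ln\lambda$, provided that the observability index equals $\lceil n/p\rceil$. This condition holds for every single-output system and for generic multi-output systems. The logarithm disappears for dwell-times of order at least $\ln\lambda/\lambda$. For one output and no dwell-time, a state-dependent supervisor removes it (Theorem 3). Theorem 4 gives, for every observable system, the exact number of gains that eliminates peaking.

Our timer corrects the state components in successive groups. This idea is familiar from step-by-step and cascade observers; *cf.* [11], [12], [15]. Here it is carried out by gain switching alone, and shown to be optimal.

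Section II fixes notation and Section III states the problem. Section IV contains the results and proofs. Section V gives applications, including the pendulum of [1], and Section VI concludes.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|d\|$ for the essential supremum of $|d(t)|$, and $x_+=\max\{x,0\}$. The $k$th coordinate vector is $\mathbf 1_k$. Constants $c>0$ may change from line to line but never depend on $\lambda$, $\tau$, $\ell$ or the solution.

Consider the forward complete plant and the observer
$$\dot x=Ax+\phi(y)+Bd,\qquad y=Cx,$$
$$\dot z=Az+\phi(y)+K_{i(t)}(y-Cz),$$
where $x,z\in\mathbb R^n$, $y\in\mathbb R^p$ and $i(t)\in\{0,\dots,N-1\}$. The error $\mathbf e=x-z$ obeys
$$\dot{\mathbf e}=(A-K_{i(t)}C)\mathbf e+Bd,\qquad \mathbf e(0)=\mathbf e_0. \tag{1}$$

**Definition 1.** A switching signal is piecewise constant and right-continuous, with finitely many switches on bounded intervals. It has *dwell-time* $\tau\ge0$ if each mode, including the initial one, is held for at least $\tau$ units of time. A *timer* with period $h>0$ and $J$ modes is the signal $i(t)=\min\{\lfloor t/h\rfloor,J-1\}$.

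**Definition 2.** Let $0=\Delta_0<\Delta_1<\cdots$ divide $\mathbb R_+$ into finitely many bands $[\Delta_q,\Delta_{q+1})$, each with an assigned gain. A *threshold supervisor* starts with the gain of the band containing $|\mathbf e_0|$ and keeps it at least until $|\mathbf e|$ leaves that band.

Both supervisors of [1] are threshold supervisors. We use three standard facts.

**(F1)** *Brunovský form* [16]. Let $(C,A)$ be observable and let $C$ have full row rank $p$. After an output injection and changes of state and output coordinates, $\dot x=Ax$ becomes $p$ decoupled chains $\dot\eta_k=\eta_{k+1}$, $1\le k\le n'$, with $\eta_{n'+1}=0$. The outputs are their first coordinates. The greatest length $n'$ is the observability index.

**(F2)** *Schur estimate* [17]. If a square matrix $G$ of size at most $n$ has spectrum in $\{\operatorname{Re}s\le\sigma\}$, then $|e^{Gt}|\le(1+2|G|t)^{n-1}e^{\sigma t}$ for $t\ge0$.

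**(F3)** *Semialgebraic growth* [18, Sections 2.2 and 2.6]. A set defined by a first-order formula over the real field is semialgebraic. A semialgebraic function $(0,\infty)\to\mathbb R$ is bounded by a power of its argument near infinity.

## III. Problem statement

The following hypothesis is in force throughout.

**Assumption 1.** The pair $(C,A)$ is constant and observable, and $\operatorname{rank}C=p<n$.

Put $a=|A|>0$ and $\kappa=\lceil n/p\rceil$. Let $\nu$ be the observability index, that is, the least integer for which $C,CA,\dots,CA^{\nu-1}$ have trivial common kernel. Then $\nu\ge\kappa\ge2$. Equality $\nu=\kappa$ holds for generic pairs, and $\nu=\kappa=n$ if $p=1$.

**Definition 3.** Gains $K_0,\dots,K_{N-1}$ *achieve overshoot $M$ at rate $\lambda$ with dwell-time $\tau$* if, for each $\mathbf e_0$, some signal with dwell-time $\tau$ makes the solution of (1) with $d=0$ satisfy
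$$|\mathbf e(t)|\le Me^{-\lambda t}|\mathbf e_0|\qquad\forall t\ge0. \tag{2}$$
The infimum of such $M$ over all choices of $N$ gains is $M^*(\lambda,\tau,N)$.

The gains may be arbitrarily large, the modes may be unstable, and the signal may depend on the unmeasured $\mathbf e_0$. A lower bound on $M^*$ therefore applies to every supervisor with dwell-time $\tau$.

Our objective is to find the order of $M^*$. For $\lambda\ge2$, form the array
$$\lambda^k e^{j\lambda\tau},\qquad k=0,1,2,\dots,\quad j=0,\dots,N-1, \tag{3}$$
and let $\Omega_r$ be its $r$th smallest entry, counting multiplicities. The column $j=0$ shows that $\Omega_r\le\lambda^{r-1}$.

Informally, column $j$ lists the costs of the gain that is used $(j+1)$st. Correcting $k+1$ new coordinates of a chain costs a peak $\lambda^k$, and waiting until time $j\tau$ costs a factor $e^{j\lambda\tau}$ in (2).

## IV. Supervisory gain switching

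### A. Arbitrary supervisor

**Theorem 1.** There is $c>0$, depending only on $n$, $N$ and $a$, such that for all $\lambda\ge2$ and $\tau\ge0$:

(i) $M^*(\lambda,\tau,N)\ge(\lambda/a)^{\lceil\kappa/N\rceil-1}$;

(ii) $M^*(\lambda,\tau,N)\ge c\,\Omega_\kappa$.

*Proof of (i).* Let the gains achieve overshoot $M$, and put $m=\lceil\kappa/N\rceil-1$. Since $Npm\le p(\kappa-1)<n$, there is a unit vector $w$ with $w^\top A^kK_j=0$ for all $j$ and all $k<m$.

Take $\mathbf e_0=w$ and a signal for which (2) holds. The function $\psi=w^\top\mathbf e$ satisfies $\psi^{(k)}=w^\top A^k\mathbf e$ for $k\le m$. All these derivatives tend to zero, and $|\psi^{(m)}(t)|\le a^mMe^{-\lambda t}$. Integrating $m$ times from infinity gives $1=\psi(0)\le M(a/\lambda)^m$.

*Proof of (ii).* Write $\Omega=\Omega_\kappa$. Since $M\ge1$, we may assume $\Omega>1$. Set $T=\ln\Omega/\lambda$, so that $0<T\le n$. Let $\rho_j$ be the number of entries in column $j$ of (3) that are strictly less than $\Omega$. Then
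$$\sum_j\rho_j\le\kappa-1,\qquad \lambda^{\rho_j}e^{j\lambda\tau}\ge\Omega. \tag{4}$$
Moreover, $\rho_j\ge1$ exactly when $j\tau<T$. Let these indices be $0,\dots,J-1$.

For each ordering $\pi$ of the gains, put
$$W_{-1}=\{0\},\qquad W_j=\operatorname{im}\,[K_{\pi(0)}\ \cdots\ K_{\pi(j)}].$$
Let $Q_j$ be the orthogonal projector onto $W_j\cap W_{j-1}^\perp$. Its rank is at most $p$. By (4), the equations
$$w^\top A^ke^{-Aj\tau}Q_j=0,\qquad 0\le k<\rho_j,\quad 0\le j<J, \tag{5}$$
impose at most $p(\kappa-1)<n$ independent conditions. Choose a unit solution $w_\pi$.

The measure of $\{v:|w_\pi^\top v|<c_0\}$ on the unit sphere does not depend on $w_\pi$ and tends to zero with $c_0$. There are $N!$ orderings. Hence, for some $c_0=c_0(n,N)>0$, there is a unit vector $\mathbf e_0$ with $|w_\pi^\top\mathbf e_0|\ge c_0$ for every $\pi$.

Take a signal for which (2) holds from this $\mathbf e_0$. Let $\pi$ list the gains in order of first use, with unused gains last, and write $w=w_\pi$. The gain $K_{\pi(j)}$ is not used before time $j\tau$. Therefore $u=\dot{\mathbf e}-A\mathbf e=-K_{i(t)}C\mathbf e$ satisfies
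$$u(t)=\sum_{j<J}Q_ju(t)\quad(t<T),\qquad Q_ju(t)=0\quad(t<j\tau).$$

Define the row vectors $g_j(t)=w^\top e^{-At}Q_j$. Integrating the derivative of $w^\top e^{-At}\mathbf e(t)$ gives
$$w^\top\mathbf e_0=w^\top e^{-AT}\mathbf e(T)-\sum_{j<J}\int_{j\tau}^Tg_j\,(\dot{\mathbf e}-A\mathbf e)\,dt.$$
Since $g_j(j\tau)=0$, integration by parts yields
$$w^\top\mathbf e_0=\Big(w^\top e^{-AT}-\sum_{j<J}g_j(T)\Big)\mathbf e(T)+\sum_{j<J}\int_{j\tau}^T(\dot g_j+g_jA)\,\mathbf e\,dt. \tag{6}$$

The first term has absolute value at most $cM/\Omega$, because $T\le n$ and $|\mathbf e(T)|\le M/\Omega$. By (5), the derivatives of $g_j$ of order less than $\rho_j$ vanish at $j\tau$. Also $|g_j^{(\rho_j)}|\le a^{\rho_j}e^{an}$ on $[0,T]$. Taylor's formula gives
$$|\dot g_j+g_jA|\le c\,(t-j\tau)^{\rho_j-1}\quad\text{on }[j\tau,T].$$
The $j$th integral in (6) is thus bounded by
$$cM\int_{j\tau}^\infty(t-j\tau)^{\rho_j-1}e^{-\lambda t}dt\le\frac{cM}{\lambda^{\rho_j}e^{j\lambda\tau}}\le\frac{cM}{\Omega}.$$
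It follows that $c_0\le cM/\Omega$. ∎

**Remark 1.** The proof uses only that the injection lies in the range of $K_{i(t)}$. The theorem remains true if the residual $y-Cz$ is first saturated, filtered or replaced by any locally integrable signal.

### B. Timer supervisor

The next design places the poles at $-1$ and at one fast location. Each switch makes a further group of poles fast.

**Theorem 2.** Let $\lambda\ge2$, $\tau\ge0$ and $N\ge1$. Put
$$h=\max\{\tau,1/\lambda\},\qquad \Lambda=1+\frac{\ln\lambda}{\lambda h}.$$
There are at most $N$ gains, each making $A-K_jC$ Hurwitz, for which the timer with period $h$ gives
$$|\mathbf e(t)|\le c\,\Lambda^{\nu-1}\Omega_\nu\,e^{-\lambda t}|\mathbf e_0|+c\,(\Lambda\lambda)^{\nu-2}\|d\|\qquad\forall t\ge0. \tag{7}$$
The constant $c$ depends only on $A$, $B$ and $C$.

Estimate (7) is exponential state-independent input-to-output stability in the sense of [1]. Its proof rests on weighted norms that measure how well the first $q$ coordinates of a chain have been corrected. For $\ell\ge1$, set
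$$[\eta]_q=\max_k\ \ell^{(q+1-k)_+}|\eta_k|.$$
In particular, $[\eta]_0$ is the maximum norm.

**Lemma 1.** Let $1\le r\le n'\le n$ and $0\le q\le r$. Consider
$$\dot\eta_k=-\eta_k+\eta_{k+1}-\binom rk\ell^k\eta_1+f_k(t),\qquad 1\le k\le n', \tag{8}$$
where $\eta_{n'+1}=0$, $|f_k(t)|\le\bar f$, and $\binom rk=0$ for $k>r$. Put $\iota=1$ if $r<n'$ and $\iota=0$ if $r=n'$. Then, with $c=c(n)$,
$$[\eta(t)]_r\le c\big(1+\ell^{r-q}e^{-\ell t/2}\big)[\eta(0)]_q+c\,\ell^{r-1}\bar f, \tag{9}$$
$$[\eta(t)]_0\le c\big(\iota+\ell^{r-q-1}e^{-\ell t/2}\big)[\eta(0)]_q+c\,\ell^{(r-2)_+}\bar f. \tag{10}$$

*Proof.* The coordinates with $k>r$ form a Hurwitz system independent of $\ell$. They are bounded by $c(\iota[\eta(0)]_0+\bar f)$.

For $k\le r$ put $\xi_k=\ell^{r+1-k}\eta_k$. Then
$$\dot\xi=(\ell H-I)\xi+\ell\,\eta_{r+1}\mathbf 1_r+\tilde f,\qquad |\tilde f|\le c\,\ell^r\bar f,$$
where $H$ is a companion matrix of $(s+1)^r$. Since $r+1-k\le r-q+(q+1-k)_+$, we have $|\xi(0)|\le c\,\ell^{r-q}[\eta(0)]_q$. Variation of constants gives
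$$|\xi(t)|\le c\Big(\ell^{r-q}e^{-\ell t/2}[\eta(0)]_q+\sup_{[0,t]}|\eta_{r+1}|+\ell^{r-1}\bar f\Big).$$
This proves (9). It also proves (10), because $|\eta_k|\le|\xi|/\ell$ for $k\le r$. ∎

*Proof of Theorem 2.* Select $\nu$ smallest entries of (3) and count how many lie in each column. Delete the empty columns and renumber the others in order. This produces positive integers $m_0,\dots,m_{J-1}$, with $J\le\min\{N,\nu\}$, such that
$$\sum_jm_j=\nu,\qquad \lambda^{m_j-1}e^{j\lambda\tau}\le\Omega_\nu. \tag{11}$$
Set $r_{-1}=0$, $r_j=m_0+\dots+m_j$ and $\ell=4\nu\Lambda\lambda$. Since $\ell\le4\nu\lambda^2$ and $\ell h/2\ge2\nu\ln\lambda$,
$$\ell^\nu e^{-\ell h/2}\le(4\nu)^\nu. \tag{12}$$

Apply (F1) to $(C,A+I)$, whose observability index is also $\nu$. Choose $K_j$ so that each chain, of length $n'$, takes the form (8) with $r=\min\{r_j,n'\}$ and $\bar f\le c\|d\|$. Every eigenvalue of $A-K_jC$ is then $-1$ or $-1-\ell$.

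Fix one chain and put $E_j=[\eta(jh)]_{\min\{r_{j-1},n'\}}$. By (9) and (12),
$$E_{j+1}\le cE_j+c\,\ell^{r_j-1}\bar f.$$
Hence $E_j\le c(E_0+\ell^{r_{j-1}-1}\bar f)$ for $j<J$. While mode $j$ is active, (10) gives
$$[\eta(t)]_0\le c\big(\iota_j+\ell^{m_j-1}e^{-\ell(t-jh)/2}\big)E_0+c\,\ell^{\nu-2}\bar f,$$
where $\iota_j=1$ for $j<J-1$ and $\iota_{J-1}=0$.

We have $\ell\ge2\lambda$ and $\lambda h\le\lambda\tau+1$. Thus (11) implies
$$\ell^{m_j-1}e^{-\ell(t-jh)/2}\le\ell^{m_j-1}e^{j\lambda h}e^{-\lambda t}\le c\,\Lambda^{\nu-1}\Omega_\nu e^{-\lambda t}.$$
If $j<J-1$, then $t<(j+1)h$, and (11) for $j+1$ gives
$$\iota_j\le e^{(j+1)\lambda h}e^{-\lambda t}\le c\,\Omega_\nu e^{-\lambda t}.$$
Returning to the original coordinates proves (7). ∎

### C. State-dependent supervisor

For $\tau=0$, estimate (7) loses a power of $\ln\lambda$. With one output, access to the error removes this loss. We include the result to show that Theorem 1 is sharp; it is not an implementable design.

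**Theorem 3.** If $p=1$, then $M^*(\lambda,0,N)\le c\,\lambda^{\lceil n/N\rceil-1}$ for all $\lambda\ge2$, where $c$ depends only on $A$ and $C$.

*Proof.* By (F1), we may consider $\dot\eta=(S-K\mathbf 1_1^\top)\eta$, where $S$ is the upper shift. Put $m=\lceil n/N\rceil$. Divide the coordinates into $J\le N$ consecutive blocks of length at most $m$, ending at $r_0<\dots<r_{J-1}=n$. Let $\ell=4\lambda$, let $K^\circ$ have entries $\binom{r_0}k\ell^k$, and set
$$G=S-K^\circ\mathbf 1_1^\top,\qquad U=\operatorname{span}\{\mathbf 1_{r_1},\dots,\mathbf 1_{r_{J-1}}\}.$$
The space $U$ has dimension $J-1$ and is orthogonal to $\mathbf 1_1$.

*Step 1: free inputs.* Consider $\dot\eta=G\eta+u$ with $u\in U$. In each block $j\ge1$, choose $u_{r_j}$ as the linear feedback that cancels $\eta_{r_j+1}$ and places the poles of that block at $-\ell$.

Divide the $k$th coordinate within every block by $\ell^{k-1}$. The closed loop becomes $\dot\xi=\ell H_\ell\xi$, where $H_\ell$ is block triangular, is bounded uniformly in $\ell$, and has all eigenvalues equal to $-1$. By (F2),
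$$|\eta(t)|\le M_0e^{-2\lambda t}|\eta(0)|,\qquad M_0=c\lambda^{m-1}.$$
Fix $T>0$ with $M_0e^{-\lambda T}<1$. Call a trajectory starting from a unit vector *good* if
$$\sup_{[0,T]}e^{\lambda t}|\eta(t)|<2M_0,\qquad |\eta(T)|<e^{-\lambda T}.$$
The trajectories just constructed are good, and goodness survives small uniform perturbations.

*Step 2: gains in $K^\circ+U$.* Fix a unit initial state and its continuous input $u(t)$ from Step 1. Divide $[0,T]$ into short intervals $I_k$. On each, replace $u$ by one jump $u_k=\int_{I_k}u\,dt$ at an interior time $s_k$. As the mesh tends to zero, the trajectory converges uniformly, whatever the choice of the $s_k$. It is therefore good for a fine mesh.

Choose the $s_k$ successively so that $\eta_1(s_k^-)\ne0$. This is possible while $\eta\ne0$, because $(\mathbf 1_1^\top,G)$ is observable. With $f_k=u_k/\eta_1(s_k^-)\in U$, the jump is multiplication by
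$$I+f_k\mathbf 1_1^\top=\exp(f_k\mathbf 1_1^\top).$$
This matrix is invertible, so $\eta$ does remain nonzero.

Now replace each jump by the gain $K^\circ-f_k/\varepsilon$ on $[s_k,s_k+\varepsilon)$, and use $K^\circ$ elsewhere. As $\varepsilon\to0$, the trajectory converges uniformly outside these intervals. Inside them it approaches the segments joining $\eta(s_k^-)$ to $\eta(s_k^+)$. By convexity of the norm, it is good for small $\varepsilon$.

*Step 3: only $J$ gains.* Each gain function from Step 2 also works for nearby initial states. By compactness, finitely many of them serve the whole unit sphere. Their finitely many values lie in a simplex in $K^\circ+U$ with $J$ vertices. Take these vertices as the gains.

By the Lie–Trotter formula, the flow of a constant convex combination of the gains is a uniform limit, on bounded intervals, of flows switching periodically among them. So every unit initial state has a good switched trajectory. Repeat on $[T,2T]$, $[2T,3T]$, and so on, using homogeneity. This gives $|\eta(t)|\le2M_0e^{-\lambda t}|\eta(0)|$ for all $t\ge0$. ∎

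**Corollary 1.** Suppose $\nu=\kappa$, and fix $N\ge1$ and $\theta\ge0$. Let $\mu$ be the $\kappa$th smallest, with multiplicity, of the numbers $k+j\theta$, $k\ge0$, $0\le j<N$. If $\theta>0$ or $p=1$, there are $c_1,c_2>0$ such that
$$c_1\lambda^\mu\le M^*\Big(\lambda,\frac{\theta\ln\lambda}{\lambda},N\Big)\le c_2\lambda^\mu\qquad\forall\lambda\ge2.$$
If $\theta=0$ and $p>1$, the same holds with an extra factor $(\ln\lambda)^{\nu-1}$ on the right.

*Proof.* Here $\Omega_\kappa=\Omega_\nu=\lambda^\mu$. We have $\Lambda\le1+1/\theta$ for $\theta>0$, and $\Lambda=1+\ln\lambda$ for $\theta=0$. Apply Theorems 1–3. ∎

### D. Peaking-free supervisor

The design of Theorem 2 needs $\nu$ gains to correct one coordinate per chain at a time, and $\nu$ can be as large as $n-p+1$. We now show that $\kappa$ gains always suffice to remove peaking.

**Theorem 4.** For all $\lambda,h,\varepsilon>0$, there are $\kappa$ gains and a constant $\gamma$ for which the timer with period $h$ gives
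$$|\mathbf e(t)|\le(1+\varepsilon)\,e^{(\kappa-1)(\lambda+a)h}\,e^{-\lambda t}|\mathbf e_0|+\gamma\|d\|\qquad\forall t\ge0.$$

Each mode will project the error, almost orthogonally, onto a smaller subspace. These subspaces are tilted slightly so that the output keeps maximal rank on them.

**Lemma 2.** Let $(C,A)$ be an observable pair on a Euclidean space $V$ of any dimension $n\ge1$, with $C:V\to\mathbb R^p$ of rank $\min\{n,p\}$. Suppose $v^\top Av<\alpha|v|^2$ for $v\ne0$, and put $\kappa=\lceil n/p\rceil$. For every $\ell>0$, there are gains $K_0,\dots,K_{\kappa-1}$ and subspaces $V=V_0\supset\dots\supset V_\kappa=\{0\}$ such that each $G_j=A-K_jC$ has these properties:

(a) $V_j$ and $V_{j+1}$ are invariant under $G_j$;

(b) $v^\top G_jv\le\alpha|v|^2$ for $v\in V_j$;

(c) the map induced by $G_j$ on $V/V_{j+1}$ has spectrum in $\{\operatorname{Re}s<-\ell\}$.

*Proof.* We use induction on $n$. If $n\le p$, then $C$ is injective, and we take $K_0C=LI$ with $L$ large.

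Let $n>p$ and put $\bar K=LC^\top(CC^\top)^{-1}$. Then $\bar G=A-\bar KC=A-LP$, where $P$ is an orthogonal projector of rank $p$. Thus $v^\top\bar Gv<\alpha|v|^2$ for $v\ne0$. Fix $L>2\max\{\ell,|A|\}$ so large that exactly $p$ eigenvalues of $\bar G$ have real part less than $-L/2$. Their left invariant subspace gives real matrices $\bar X$, of rank $p$, and $\bar F$, with these eigenvalues, such that $\bar X\bar G=\bar F\bar X$.

For real $p\times p$ matrices $F,D$, with $F$ and $A$ having disjoint spectra, the Sylvester equation
$$XA-FX=DC$$
has a unique solution $X(F,D)$, rational in $(F,D)$. In particular, $\bar X=X(\bar F,\bar X\bar K)$. We claim that
$$\operatorname{rank}\begin{bmatrix}C\\X(F,D)\end{bmatrix}=\min\{n,2p\} \tag{13}$$
on a dense set of pairs $(F,D)$.

For $F=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, row $k$ of $X$ is $D_kC(A-\sigma_kI)^{-1}$, where $D_k$ is row $k$ of $D$. Rows of this form span all row vectors. Indeed, a vector $v$ annihilated by all of them has $CA^kv=0$ for every $k$, so $v=0$. Choosing the rows one at a time gives (13) for some pair. A minor of the required size is therefore a nonzero rational function, which proves the claim.

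Choose $(F,D)$ satisfying (13) close to $(\bar F,\bar X\bar K)$. Then $X=X(F,D)$ has rank $p$. Set
$$K_0=\bar K+X^\top(XX^\top)^{-1}(D-X\bar K).$$
We have $XK_0=D$, hence $XG_0=FX$. Since $K_0\to\bar K$ as $(F,D)\to(\bar F,\bar X\bar K)$, a close enough choice preserves both $v^\top G_0v<\alpha|v|^2$ and $\operatorname{spec}F\subset\{\operatorname{Re}s<-\ell\}$. Thus (a)–(c) hold for $j=0$ with $V_1=\ker X$.

The restriction of $(C,G_0)$ to $V_1$ is observable. By (13), its output has rank $\min\{n-p,p\}$. The induction hypothesis supplies subspaces $V_2,\dots,V_\kappa$ and gains $\tilde K_j:\mathbb R^p\to V_1$ for $1\le j<\kappa$. Put $K_j=K_0+\tilde K_j$. Each $G_j$ preserves $V_1$ and induces the same map as $G_0$ on $V/V_1$. Properties (a)–(c) follow. ∎

*Proof of Theorem 4.* Fix $\alpha>a$ and $0<\delta\le h$. We apply Lemma 2 with $\ell\to\infty$, and first bound the size of the gains.

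Represent the subspaces by their orthogonal projectors. Conditions (a)–(c) are then a first-order formula in $\ell$, the gains and the projectors. The infimum of $\max_j|K_j|$ subject to these conditions is a finite semialgebraic function of $\ell$. By (F3), we may choose gains bounded by a fixed power of $\ell$ for large $\ell$.

By (a)–(c), the spectrum of $G_j$ lies in $\{\operatorname{Re}s\le\alpha\}$. Apply (F2) to $G_j$ and to its quotient map. There is a fixed $b>0$ such that, for large $\ell$,
$$|e^{G_jt}|\le\ell^b\quad(0\le t\le h),\qquad \operatorname{dist}(e^{G_jt}v,V_{j+1})\le\ell^be^{-\ell t/2}|v|\quad(t\ge0). \tag{14}$$

Let $d=0$ and $|\mathbf e_0|=1$. For $j<\kappa$, (14) gives $|\mathbf e(jh)|\le\ell^{jb}$ and $\operatorname{dist}(\mathbf e(jh),V_j)\le\ell^{jb}e^{-\ell h/2}$. Split $\mathbf e(jh)$ into its components in $V_j$ and $V_j^\perp$. Using (a) and (b) for the first and (14) for the second, we obtain
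$$|\mathbf e(jh+t)|\le e^{\alpha t}|\mathbf e(jh)|+\ell^{\kappa b}e^{-\ell h/2},\qquad 0\le t\le h.$$
Consequently $|\mathbf e(t)|\le e^{\alpha t}+o(1)$ on $[0,\kappa h]$ as $\ell\to\infty$, uniformly in $t$ and $\mathbf e_0$.

Put $t_*=(\kappa-1)h$. Since $V_\kappa=\{0\}$, for large $\ell$ we also have
$$|\mathbf e(t)|\le\ell^{\kappa b}e^{-\ell(t-t_*)/2}\le e^{-\lambda t}\qquad\forall t\ge t_*+\delta.$$
So (2) holds with $M=e^{(\lambda+\alpha)(t_*+\delta)}+o(1)$. Take $\alpha$ close to $a$ and $\delta$ small, and then $\ell$ large. Finally, the system is time-invariant and Hurwitz after $t_*$, so superposition gives a finite $\gamma$. ∎

**Corollary 2.** Fix $N$ and let $\tau=\tau(\lambda)$. Then $M^*(\lambda,\tau,N)$ stays bounded as $\lambda\to\infty$ if and only if $N\ge\lceil n/p\rceil$ and $\lambda\tau$ stays bounded. If $N\ge\lceil n/p\rceil$, then $M^*(\lambda,0,N)=1$ for every $\lambda>0$.

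*Proof.* If $M^*$ is bounded, so is $\Omega_\kappa$ by Theorem 1. For large $\lambda$, the $\kappa$ smallest entries of (3) must then have $k=0$. Thus $N\ge\kappa$ and $\Omega_\kappa=e^{(\kappa-1)\lambda\tau}$, which bounds $\lambda\tau$. For the converse, use Theorem 4 with $h=\max\{\tau,1/\lambda\}$. For the last statement, let $h,\varepsilon\to0$. ∎

**Remark 2.** The intermediate modes in Theorem 4 need not be Hurwitz. If stable modes are required, as in [1], first make $A$ Hurwitz by a fixed output injection. Then use a Lyapunov inner product, for which one may take $\alpha<0$. The same proof gives Hurwitz modes and overshoot at most $(1+\varepsilon)e^{(\kappa-1)\lambda h}$ in that fixed norm.

### E. Threshold supervisors

The timers exploit the fact that one mode prepares the error for the next. A threshold supervisor cannot do so for an error that stays in one band. To quantify this we use an explicit form of the classical peaking bound; *cf.* [2]–[4] for constant gains.

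**Proposition 1.** Let $K(t)$ be piecewise continuous, and let $\Phi$ be the transition matrix of $A-K(t)C$. If $\lambda>0$ and $|\Phi(t,s)|\le Me^{-\lambda(t-s)}$ for all $t\ge s\ge0$, then $M\ge(\lambda/a)^{\nu-1}$.

*Proof.* Choose a unit vector $v$ with $CA^kv=0$ for $k\le\nu-2$. Fix $t$ and put $\psi(r)=v^\top\Phi(t,t-r)v$. Then $\psi^{(k)}(r)=v^\top\Phi(t,t-r)A^kv$ for $k\le\nu-1$. Taylor's formula at $r=t$ gives
$$1=\psi(0)\le Me^{-\lambda t}\sum_{k=0}^{\nu-2}\frac{(at)^k}{k!}+Ma^{\nu-1}\int_0^t\frac{r^{\nu-2}}{(\nu-2)!}e^{-\lambda r}dr.$$
Let $t\to\infty$. ∎

**Corollary 3.** Consider a threshold supervisor with any number of gains, and let $d=0$.

(i) If (2) holds for every $\mathbf e_0$, then $M\ge(\lambda/a)^{\nu-1}$.

(ii) Fix $s>0$. Suppose every solution with $|\mathbf e_0|=s$ reaches norm $s/2$ within time $T$. Suppose that until then it stays in its initial band and has norm at most $Rs$. Then
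$$R\ge\frac12\Big(\frac{\ln2}{aT}\Big)^{\nu-1}.$$

*Proof.* In (i), solutions with $|\mathbf e_0|<\Delta_1/M$ never leave the first band. By linearity, its constant gain satisfies the hypothesis of Proposition 1.

In (ii), let $K$ be the gain of the band. By linearity, every solution of $\dot{\mathbf e}=(A-KC)\mathbf e$ halves its norm within time $T$, growing by at most a factor $R$ meanwhile. Iteration gives $|e^{(A-KC)t}|\le2R\,2^{-t/T}$. Apply Proposition 1. ∎

For the supervisors of [1], in the notation of that paper, the band condition in (ii) holds whenever $2\Delta_q\le s<\chi_{\theta_q}(\Delta_{q+1})$. These supervisors can still lower absolute peaks by accepting slow convergence for large errors, as in the simulations of [1].

**Remark 3.** Proposition 1 also limits timers. Their improved estimate holds from the instant at which they are started. No prescribed gain schedule can go below the exponent $\nu-1$ uniformly over all initial times.

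## V. Applications

### A. Number of gains versus dwell-time

**Example 1.** Let $p=1$ and $n=6$. Corollary 1 gives the following optimal exponents $\mu$.

| | $\theta=0$ | $\theta=1/4$ | $\theta=1$ | $\theta=2$ | $\theta=3$ | $\theta\ge5$ |
|---|---|---|---|---|---|---|
| $N=1$ | 5 | 5 | 5 | 5 | 5 | 5 |
| $N=2$ | 2 | 9/4 | 3 | 3 | 4 | 5 |
| $N=3$ | 1 | 3/2 | 2 | 3 | 4 | 5 |
| $N=6$ | 0 | 1 | 2 | 3 | 4 | 5 |

For any single-output system, switching lowers the exponent exactly when $N\ge2$ and $\theta<n-1$. Indeed, the column $j=0$ contains $n-1$ numbers smaller than $n-1$, and one more is needed.

If $N\ge n$ and $\theta>0$, the dwell-time alone determines the exponent, and
$$\sqrt{2\theta n}-1-\theta\le\mu\le\sqrt{2\theta n}.$$
This follows by comparing areas: the number of nonnegative integer pairs with $k+j\theta\le x$ lies between $x^2/(2\theta)$ and $(x+1+\theta)^2/(2\theta)$.

**Example 2.** By Corollary 2, a triple integrator with its first coordinate measured needs three gains for bounded overshoot. Append a decoupled, measured scalar state. Now $n=4$ and $p=2$, so two gains suffice, although the new output carries no information about the integrator.

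### B. Hybrid observer for the pendulum

**Example 3.** For the pendulum of [1] with $d=0$, the error obeys
$$\dot e_1=e_2-k_1e_1,\qquad \dot e_2=-k_2e_1.$$
Here $a=1$ and $\nu=2$. By Corollary 3, every constant gain and every threshold supervisor has overshoot at least $\lambda$ at rate $\lambda$.

Take $\ell>\lambda$. Use $K_0=(\ell,0)^\top$ until time $h$ and $K_1=(\ell+\lambda,\ell\lambda)^\top$ afterwards. In both modes, $g=\ell e_1-e_2$ satisfies $\dot g=-\ell g$. In the first mode,
$$\frac{d}{dt}|\mathbf e|^2=2e_1e_2-2\ell e_1^2\le\frac{|\mathbf e|^2}{2\ell}.$$
In the second, $\dot{\mathbf e}=-\lambda\mathbf e-(1,\lambda)^\top g$. Hence (2) holds with
$$M=e^{\lambda h}\left(e^{h/(4\ell)}+\frac{\sqrt{(1+\lambda^2)(1+\ell^2)}}{\ell-\lambda}\,e^{-\ell h}\right).$$

In [1], the fastest poles are at $-5$ and the dwell-time is $0.01$. Taking $\lambda=5$, $h=0.01$ and $\ell=1000$ gives $M<1.06$, against $M\ge5$ for any threshold supervisor. The timer does not need the unmeasured norm $|\mathbf e|$. Its gains, however, are much larger than those in [1], which matters if the output is noisy.

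## VI. Conclusion

When the observability index is $\lceil n/p\rceil$, and in particular for one output, the array (3) determines the best overshoot of a switched-gain observer up to a power of $\ln\lambda$. The order is exact for dwell-times of order at least $\ln\lambda/\lambda$, and for one output without dwell-time. For every observable pair, peaking can be eliminated exactly when there are at least $\lceil n/p\rceil$ gains and the dwell-time is $O(1/\lambda)$. Two questions remain open: the optimal exponent in general when $\nu>\lceil n/p\rceil$, and whether the remaining logarithmic factors are necessary.

## References

[1] D. Efimov, E. Panteley and A. Loría, "Robust output stabilization: improving performance via supervisory control," arXiv:0906.0437, 2009.

[2] R. N. Izmailov, "The 'peak' effect in stationary linear systems whose inputs and outputs are scalar," *Avtomat. i Telemekh.*, no. 8, 56–62, 1987.

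[3] R. N. Izmailov, "The 'peak' effect in the Luenberger observer for systems with multidimensional inputs and outputs," *Autom. Remote Control* 51(8), 1029–1033, 1990.

[4] H. J. Sussmann and P. V. Kokotović, "The peaking phenomenon and the global stabilization of nonlinear systems," *IEEE Trans. Automat. Control* 36(4), 1991.

[5] D. Cheng, L. Guo, Y. Lin and Y. Wang, "A note on overshoot estimation in pole placements," *J. Control Theory Appl.* 2, 161–164, 2004.

[6] B. T. Polyak and G. Smirnov, "Large deviations for non-zero initial conditions in linear systems," *Automatica* 74, 2016.

[7] G. V. Smirnov, "Asymptotic upper bound for the peak-effect in linear control systems," *Comput. Math. Math. Phys.* 64(4), 2024.

[8] C. Quan and G. Wang, "Endpoint asymptotics of optimal stabilization prefactors," arXiv:2609.05863, 2026.

[9] Y. Chitour, "Time-varying high-gain observers for numerical differentiation," *IEEE Trans. Automat. Control* 47(9), 2002.

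[10] V. Andrieu, C. Prieur, S. Tarbouriech and L. Zaccarian, "A hybrid scheme for reducing peaking in high-gain observers for a class of nonlinear systems," *Automatica* 72, 2016.

[11] H. K. Khalil, "Cascade high-gain observers in output feedback control," *Automatica* 80, 2017.

[12] D. Astolfi, L. Marconi, L. Praly and A. R. Teel, "Low-power peaking-free high-gain observers," *Automatica* 98, 169–179, 2018.

[13] J. H. Ahrens and H. K. Khalil, "High-gain observers in the presence of measurement noise: a switched-gain approach," *Automatica* 45(4), 2009.

[14] E. Petri, R. Postoyan, D. Astolfi, D. Nešić and V. Andrieu, "Hybrid multi-observer for improving estimation performance," arXiv:2303.06936, 2023.

[15] J.-P. Barbot, T. Boukhobza and M. Djemai, "Sliding mode observer for triangular input form," *Proc. 35th IEEE Conf. Decision and Control*, 1996.

[16] P. Brunovský, "A classification of linear controllable systems," *Kybernetika* 6, 1970.

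[17] C. Van Loan, "The sensitivity of the matrix exponential," *SIAM J. Numer. Anal.* 14(6), 971–981, 1977.

[18] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
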